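# Worst-Case Limits of Improving Random Projections With Continuous Additional Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Inner product estimates from $k$ Gaussian random projections can be improved by storing, with each vector, its norm and its inner products with extra vectors. We ask how much more is gained by storing $n$ arbitrary continuous functions of the vector, fixed before the projections are drawn. Accuracy is measured by the worst-case mean squared error over the unit ball of $\mathbb R^p$, where the norm alone gives $1/(k-2)$ for $k\ge3$. We prove that every estimator has error at least $1/(8k)$ when $n\le p-40k$. If $1\le n\le(1-\alpha)p$ for a fixed $\alpha>0$, and $k\to\infty$ with $p/k^2\to\infty$, the optimal error is $(1+o(1))/k$. On ellipsoids with power-law axes, it follows that the norm and the leading principal components are asymptotically optimal among all continuous summaries of the same length, provided $k\to\infty$, $n/k^2\to\infty$ and $p\ge2n$. Finally, we show that the Gaussian assumption cannot be dropped. After an arbitrarily small mean-square perturbation of the projection, one stored number and one projection determine every vector of the ball to any prescribed mean squared error, in exact arithmetic.

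**INDEX TERMS** Borsuk–Ulam theorem, continuous measurements, minimax lower bounds, random projections, variance reduction.

## I. INTRODUCTION

Random projections replace vectors $x,y\in\mathbb R^p$ by $Rx,Ry\in\mathbb R^k$, where $R$ has i.i.d. $\mathcal N(0,1)$ entries, and estimate $a=\langle x,y\rangle$ from the shorter vectors. The plain estimate $\langle Rx,Ry\rangle/k$ has variance $(|x|^2|y|^2+a^2)/k$.

This variance can be lowered with pre-computed information. Li, Kuang, Li and Kang [1] ask whether the reduction continues as more information is added, and analyze the case of inner products with extra vectors. One could equally store other norms, distances to landmarks, or the outputs of a trained network. This work determines the worst-case limit of all such choices at once.

### A. RELATED LITERATURE

Li, Hastie and Church [2] introduced the maximum likelihood estimator (MLE) with known norms. Extra vectors were used for sign projections in [3] and for ordinary projections in [1]. Kang et al. [4] relate such MLEs to control variates. In these works the kind of stored information is fixed, so efficiency of the MLE says nothing about other kinds.

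Lower bounds for general inner product sketches are known when storage is counted in bits [5], [6], with a sharp minimax constant in [6]. They do not apply here, since both the projections and the stored numbers are exact reals.

Continuous information is studied in approximation theory [7]. By the Borsuk–Ulam theorem, fewer than $p$ fixed continuous measurements confuse some antipodal pair. Krieg, Novak and Ullrich [8] showed that $\lceil\log_2p\rceil+1$ *adaptive* continuous measurements recover a vector to any precision, and Ullrich [9] proved a nearly matching lower bound. A single *random* continuous measurement also suffices, with high probability [8, Remark 5].

Our setting combines fixed nonlinear measurements with random linear ones. Applying the Borsuk–Ulam theorem for each $R$ gives no lower bound, because the confused pair depends on $R$. To our knowledge, this combination has not been treated before.

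### B. IMPROVING RANDOM PROJECTIONS BY USING EXTRA VECTORS

Let $\tilde x,\tilde y$ be the components of $x,y$ orthogonal to the extra vectors, and let $\tilde a=\langle\tilde x,\tilde y\rangle$. A Schur complement turns the asymptotic variance in [1, Lemma 4] into

$$\frac1k\cdot\frac{(|\tilde x|^2|\tilde y|^2-\tilde a^2)^2}{|\tilde x|^2|\tilde y|^2+\tilde a^2}\le\frac{|\tilde x|^2|\tilde y|^2}{k}.\tag{I.1}$$

Least squares gives a finite-sample version of this upper bound. Suppose the data lie in the ellipsoid

$$\mathcal E=\Big\{x:\sum_{i=1}^p x_i^2/\rho_i^2\le1\Big\},\qquad \rho_1\ge\dots\ge\rho_p>0 .$$

Following the choice of singular vectors in [1], take the first $n-1$ axes as extra vectors.

**Proposition 1 (standard):** Let $k\ge3$ and $1\le n\le p$, and store the $n$ numbers $(|x|,x_1,\dots,x_{n-1})$. For all $x,y\in\mathcal E$, the estimator

$$\hat a=\sum_{i<n}x_iy_i+|\tilde x|^2\frac{\langle R\tilde x,R\tilde y\rangle}{|R\tilde x|^2}\tag{I.2}$$

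has mean squared error at most $\rho_n^4/(k-2)$. The last term is read as $0$ if $\tilde x=0$.

Indeed, if $w$ is the part of $\tilde y$ orthogonal to $\tilde x$, then $Rw$ is independent of $R\tilde x$. The error is therefore $|\tilde x|^4|w|^2\,\mathbb E|R\tilde x|^{-2}=|\tilde x|^2|w|^2/(k-2)$.

### C. FROM EXTRA VECTORS TO ARBITRARY CONTINUOUS INFORMATION

A *summary of length $n$* on a compact set $K\subset\mathbb R^p$ is a continuous map $f:K\to\mathbb R^n$, chosen before $R$ is drawn. An *estimator* is a Borel function $\hat a$ of $(R,Rx,Ry,f(x),f(y))$. It may be biased and may read all of $R$. Define

$$V_{n,k}(K)=\inf_{f,\hat a}\ \sup_{x,y\in K}\ \mathbb E\big(\hat a-\langle x,y\rangle\big)^2 .\tag{I.3}$$

Some regularity of $f$ is necessary, since one discontinuous number can name the nearest point of a fine net. We assume nothing beyond continuity.

### D. OUR RESULTS

Let $B$ be the unit ball. Proposition 1 gives $V_{1,k}(B)\le1/(k-2)$ for $k\ge3$. At the other extreme $V_{p-k,k}(B)=0$, because $p-k$ coordinates and $k$ projections determine a vector.

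- Theorem 5 shows that $V_{n,k}(B)\ge1/(8k)$ for all $n\le p-40k$. The order $1/k$ thus persists until the summary is within $O(k)$ numbers of the whole vector.
- Theorem 8 shows that even the constant does not improve when $n/p$ stays bounded away from $1$, $k\to\infty$ and $p/k^2\to\infty$. Corollary 9 deduces optimality statements for extra vectors on ellipsoids.
- Theorem 11 constructs a non-Gaussian projection for which $n=k=1$ gives arbitrarily small error, in exact arithmetic.

The lower bounds concern the worst pair of vectors. They are compatible with the gains that [1] reports on particular datasets.

### E. NOTATION

- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the Frobenius norm of a matrix or tensor.
- A *fiber* of $f$ is a set on which $f$ is constant.
- A prime on a random variable denotes an independent copy.
- $I$, $\mathrm{KL}$ and $\chi^2$ denote mutual information, relative entropy and $\chi^2$ divergence. Logarithms are natural.

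## II. LOWER BOUNDS FOR GAUSSIAN PROJECTIONS

On a fiber, the summary carries no information. For extra vectors the fibers are round spheres, but in general they can be very irregular. We show that some fiber still carries probability measures whose projections look Gaussian.

### A. A SPREAD-OUT MEASURE ON ONE FIBER

The first lemma places every endpoint of a random walk in one fiber. Its proof is Gromov's binary-tree version of the Borsuk–Ulam argument [10], [11], applied to steps instead of convex partitions.

**Lemma 2:** Let $f:\mathbb R^p\to\mathbb R^n$ be continuous, with $p\ge2$ and $n<p$. Fix $\delta_1,\dots,\delta_N\in\mathbb R$. For each $t$, fix at most $p-n-1$ linear combinations of the symbols $e_1,\dots,e_{t-1}$. Then there are unit vectors $u_t=u_t(\sigma_1,\dots,\sigma_{t-1})$ such that, for $\sigma\in\{\pm1\}^N$ and $e_t=\sigma_tu_t$:

1. each $e_t$ is orthogonal to the combinations fixed for $t$;
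2. $f(\sum_t\delta_te_t)$ does not depend on $\sigma$.

We take a few large steps, followed by many small ones in orthogonal blocks. Martingales inside fibers were used for holomorphic maps by Klartag [12].

**Lemma 3:** Let $f:B\to\mathbb R^n$ be continuous. Let $T\ge0$ and $D\ge4$ be integers with $T+D\le p-n-1$, and let $T\varepsilon^2<1$. There are $c\in\mathbb R^n$ and vectors $u_t(\sigma_1,\dots,\sigma_{t-1})$, $t\le T$, with the following property. For each $\sigma\in\{\pm1\}^T$ the $u_t$ are orthonormal, and there is a random unit vector $w$ orthogonal to them, coupled with $Y\sim\mathcal N(0,I_p)$, such that:

- (a) $f\big(\varepsilon\sum_t\sigma_tu_t+\sqrt{1-T\varepsilon^2}\,w\big)=c$ almost surely;
- (b) $\mathbb E e^{\langle\theta,w\rangle}\le e^{|\theta|^2/(2D)}$ for all $\theta$;
- (c) $\mathbb E(1-\langle\theta,w\rangle)^{-s}\le e^{4s^2/D}$ for all unit $\theta$ and $1\le s\le D/4$;
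- (d) $\mathbb E\langle w,Y\rangle=\sqrt{2D/\pi}$.

Part (c) controls all small scales. This is needed because the projections are noiseless, so the low-order digits of $Rw$ might otherwise identify $w$. The next lemma, a form of the energy method for projections [13], makes use of it.

**Lemma 4:** Let $z$ be a random point of $B$ and let $Z\sim\mathcal N(0,I_k)$, both independent of $R$. Then

$$1+\chi^2\big((R,Rz)\,\big\|\,(R,Z)\big)\le\mathbb E\,W,$$

where

$$W=\Big[(1-\langle z,z'\rangle)^2-(1-|z|^2)(1-|z'|^2)\Big]^{-k/2}\le\Big(\frac{|z-z'|^2}{2}\Big)^{-k}.\tag{II.4}$$

These lemmas give the first main result.

**Theorem 5:** If $k\ge1$ and $n\le p-40k$, then

$$V_{n,k}(B)\ge\frac1{8k}.\tag{II.5}$$

The bound holds even if $x,y$ are unit vectors and the estimator is given $x$.

### B. THE SHARP CONSTANT

Theorem 5 uses only two values of the inner product. The sharp constant requires many values, all realized within one fiber against one vector $x$. Fix $\alpha\in(0,1)$ and consider a sequence of summaries on $B$ with

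$$k\to\infty,\qquad p/k^2\to\infty,\qquad 1\le n\le(1-\alpha)p.\tag{II.6}$$

Apply Lemma 3 with $T=0$ and $D=p-n-1$, so that $D\ge\alpha p/2$ for large $k$. Write $y=w$ and let $\mu$ be its law. Put $\gamma=\sqrt{\alpha/(2\pi)}$ and fix a finite set $H\subset(0,\infty)$. For $h\in H$, write

$$\tau=h/\sqrt k,\qquad \xi=y/\tau .$$

We first tilt $\mu$ in such a way that the moments of $\xi$ asymptotically do not depend on $h$.

**Lemma 6:** For large $k$ there are probability measures $\mu_h\ll\mu$, $h\in H$, with expectations $\mathbb E_h$, and tensors $M_j$ depending on $k$ but not on $h$, such that:

- (a) $|M_1|\ge\gamma$, and for every $j\ge1$ we have $\|M_j\|\le10^j$ and $\|\mathbb E_h\xi^{\otimes j}-M_j\|\to0$;
- (b) $\mathbb E_h(1-\langle y,y'\rangle)^{-2k}$ is bounded as $k\to\infty$;
- (c) $\int(d\mu_h/d\mu)^2\,d\mu\le e^{2\tau^2p}$.

Each $\mu_h$ may be a mixture of parts displaced in different directions. We isolate one direction by weighting with a high power of a linear form, a device also used in [14].

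**Lemma 7:** After passing to a subsequence, there is $b\in[\gamma,10]$ with the following property. For every $\eta\in(0,\gamma/2)$, along a further subsequence, there are a unit vector $x$ and probability measures $\nu_h$, $h\in H$, with $d\nu_h/d\mu_h$ bounded uniformly in $k$. Under each $\nu_h$, the variables $X=\langle x,\xi\rangle$ and $\zeta=\xi-Xx$ satisfy

$$|X-b|<\eta\ \text{ almost surely},\qquad \limsup_{k\to\infty}\mathbb E\langle\zeta,\zeta'\rangle^2\le\eta^2.\tag{II.7}$$

Under these measures, estimating the inner product is close to estimating a normal mean.

**Theorem 8:** Under (II.6),

$$k\,V_{n,k}(B)\to1 .\tag{II.8}$$

The lower bound holds even if $x,y$ are unit vectors and the estimator is given $x$.

### C. THE GEOMETRY OF THE DATA

Both theorems allow $n$ to be close to the dimension. We can therefore apply them to the leading axes of an ellipsoid, where extra vectors do reduce the worst-case error.

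**Corollary 9:** If $k\ge3$, $n\ge1$ and $n+40k\le p$, then

$$\frac{\rho_{n+40k}^4}{8k}\le V_{n,k}(\mathcal E)\le\frac{\rho_n^4}{k-2}.\tag{II.9}$$

If $\rho_i=i^{-\beta}$ for a fixed $\beta>0$, and $k\to\infty$, $n/k^2\to\infty$, $p\ge2n$, then

$$V_{n,k}(\mathcal E)=(1+o(1))\,\frac{n^{-4\beta}}k.\tag{II.10}$$

Both upper bounds come from (I.2). In the setting of (II.10), no continuous summary of the same length improves on the one proposed in [1], even by a constant factor.

## III. AN EXAMPLE WITH A NON-GAUSSIAN PROJECTION

One might expect Theorem 5 to hold for every distribution of $R$. It fails already for $n=k=1$.

The building block is a superposition lemma of Kolmogorov type. Making a function constant on separated cells is the standard step in that theory [15], and trading a low frequency for high ones on a thin set is familiar from Helson sets.

**Lemma 10:** Let $m=2^{p+1}-1$. Fix a continuous $f_0:B\to\mathbb R$, a vector $r_0$, an index $j\le p$ and $\eta>0$. There are a continuous $f$ with $\sup_B|f-f_0|<\eta$, vectors $r_1,\dots,r_m$ within $\eta$ of $r_0$, and continuous $g_l:\mathbb R^2\to\mathbb C$ with $|g_l|\le1$, such that

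$$\Big|\sum_{l=1}^m g_l\big(f(y),\langle r_l,y\rangle\big)-e^{iy_j}\Big|<\eta\qquad\text{for all }y\in B.\tag{III.11}$$

Choosing $l$ at random gives a bounded, almost unbiased estimate of $e^{iy_j}$ from one projection. Since the $r_l$ are arbitrarily close to $r_0$, we can repeat the construction around each of them. A single projection, read at successively finer precision, then supplies as many such estimates as we wish.

**Theorem 11:** For every $p\ge1$ and $\varepsilon>0$, there are a fixed continuous $f:B\to\mathbb R$, a random vector $r\in\mathbb R^p$ with finitely many values, and a Borel map $\Phi$ into $B$, such that

$$\sup_{y\in B}\ \mathbb E\,\big|\Phi\big(r,\langle r,y\rangle,f(y)\big)-y\big|^2\le\varepsilon.\tag{III.12}$$

Moreover, $r$ can be coupled with $g\sim\mathcal N(0,I_p)$ so that $\mathbb E|r-g|^2\le\varepsilon$.

The inner product of two reconstructions has mean squared error at most $4\varepsilon$. With $g$ in place of $r$, Theorem 5 forces worst-case error at least $1/8$ for every summary of length up to $p-40$.

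Compared with [8], the scheme is nonadaptive and its only random measurement is linear. It requires extremely high precision and is not meant as a practical algorithm.

## IV. CONCLUSION AND FUTURE WORK

With $k$ Gaussian projections and at most $p-40k$ continuous stored numbers, the worst-case error on the ball remains of order $1/k$. In the regime (II.6), nothing improves on the norm to first order. On power-law ellipsoids, under the conditions of (II.10), nothing improves to first order on the norm together with the leading principal components.

We do not know whether the constant $1$ persists whenever $k\to\infty$ and $(p-n)/k\to\infty$. In view of Theorem 11, it would also be useful to know which other random matrices satisfy Theorem 5, beginning with Rademacher matrices.

## APPENDIX A: PROOF OF LEMMA 2

*Proof:* 1. Consider the complete binary tree of depth $N$, with automorphism group $\Gamma$. Let $\mathcal X$ be the set of labelings of its edges by unit vectors of $\mathbb R^p$ in which sibling edges have opposite labels. Let $\mathcal V$ be the vector space of labelings by vectors of $\mathbb R^{p-1}$, again with opposite labels on siblings.

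Then $\mathcal X$ is a product of $2^N-1$ spheres, $\dim\mathcal X=\dim\mathcal V$, and $\Gamma$ acts on both. The action on $\mathcal X$ is free, because a nontrivial automorphism exchanges some pair of sibling edges.

2. Given a labeling in $\mathcal X$, assign to each leaf the value $f(\sum_t\delta_te_t)$, where $e_1,\dots,e_N$ are the labels on its path. Define $\Psi:\mathcal X\to\mathcal V$ by giving an edge at depth $t$ the following coordinates:

- the average leaf value below it, minus the average below its sibling;
- the inner products of its label with the prescribed combinations of the labels above it, padded with zeros to length $p-n-1$.

The map $\Psi$ is continuous and equivariant. A zero of $\Psi$ satisfies all the orthogonality conditions, and induction from the leaves shows that all its leaf values agree.

3. Let $\Psi_0:\mathcal X\to\mathcal V$ delete the last coordinate of every label. Its zeros are nondegenerate and number $2^{2^N-1}=|\Gamma|$, so they form one orbit. Thus the bundle $\mathcal X\times_\Gamma\mathcal V$ over the closed manifold $\mathcal X/\Gamma$ has a transversal section with exactly one zero. Its mod 2 Euler number is nonzero, so every continuous section vanishes somewhere. In particular $\Psi$ has a zero. ∎

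## APPENDIX B: PROOF OF LEMMA 3

*Proof:* 1. Extend $f$ continuously to $\mathbb R^p$. Apply Lemma 2 with $T$ mutually orthogonal steps of size $\varepsilon$, followed by $L$ blocks of $D$ steps of size $\sqrt{(1-T\varepsilon^2)/(LD)}$. Require each step in a block to be orthogonal to the first $T$ steps, to the earlier steps of its block, and to the sum of the earlier blocks. These are at most $T+D$ conditions.

Fix the first $T$ signs and choose the others uniformly at random. Put

$$\Delta_l=(LD)^{-1/2}\sum_{t\in\text{block }l}e_t,\qquad z_l=\Delta_1+\dots+\Delta_l,\qquad w=z_L .$$

Then $|\Delta_l|^2=1/L$ and $|z_l|^2=l/L$, and (a) holds.

2. By Bessel's inequality, $\sum\langle\theta,u_t\rangle^2\le|\theta|^2$ within each block, on every path. Hence the predictable coefficients $a_t=\langle\theta,u_t\rangle/\sqrt{LD}$, $t>T$, satisfy $\sum a_t^2\le|\theta|^2/D$. Since $\exp\sum(\sigma_ta_t-a_t^2/2)$ is a supermartingale, (b) follows. Also, given the earlier blocks,

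$$\mathbb E\Delta_l=0,\qquad \mathbb E\langle\theta,\Delta_l\rangle^2\le|\theta|^2/(LD).\tag{B.13}$$

3. Fix a unit vector $\theta$, $s\in[1,D/4]$ and $\eta>0$. Put $\kappa=1-2(s+1)/D\ge0$ and

$$Q(z,t)=\eta+|\theta-z|^2+\kappa(1-t).$$

The function $Q^{-s}$ is smooth on $B\times[0,1]$. Its time derivative is $s\kappa Q^{-s-1}$, and its Hessian in $z$ is

$$-2sQ^{-s-1}I_p+4s(s+1)Q^{-s-2}(z-\theta)(z-\theta)^T .$$

By Taylor's theorem, (B.13) and $|z-\theta|^2\le Q$, the conditional expected increment of $Q(z_l,l/L)^{-s}$ is at most

$$\frac sL\,Q^{-s-1}\Big(\kappa-1+\frac{2(s+1)}D\Big)+O(L^{-3/2})=O(L^{-3/2}).$$

Summing over the blocks gives

$$\mathbb E\big(\eta+2-2\langle\theta,w\rangle\big)^{-s}\le(1+\kappa)^{-s}+O(L^{-1/2}),\tag{B.14}$$

with a constant independent of $L$.

4. Take independent $g_1,\dots,g_L\sim\mathcal N(0,I_p)$, and generate the signs of block $l$ by $\sigma_t=\operatorname{sign}\langle g_l,u_t\rangle$. Each $u_t$ is determined by earlier signs and is orthogonal to the earlier directions of its block. The variables $\langle g_l,u_t\rangle$ are therefore i.i.d. standard normal, and the signs have the required law.

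Put $Y=L^{-1/2}\sum_lg_l$. The pairs $(\Delta_l,g_l)$ are martingale differences, so

$$\mathbb E\langle w,Y\rangle=L^{-1/2}\sum_l\mathbb E\langle\Delta_l,g_l\rangle=\sqrt{2D/\pi}.$$

5. Let $L\to\infty$ along a subsequence on which $c$, the directions at the first $T$ levels, and the $2^T$ laws of $(w,Y)$ converge. Properties (a), (b) and (d) pass to the limit, the last by uniform integrability. Inequality (B.14) passes to the limit without its error term. Letting $\eta\downarrow0$ yields

$$\mathbb E(1-\langle\theta,w\rangle)^{-s}\le\big(1-(s+1)/D\big)^{-s}\le e^{4s^2/D}.\qquad∎$$

## APPENDIX C: PROOF OF LEMMA 4

*Proof:* 1. Put $d=1-|z|^2$ and $d'=1-|z'|^2$. Then $1-\langle z,z'\rangle=|z-z'|^2/2+(d+d')/2$. Squaring and using $(d+d')^2/4\ge dd'$ gives the inequality in (II.4).

2. For $0<t<1$, let $q_R$ be the density of $\sqrt t\,Rz+\sqrt{1-t}\,Z$ given $R$, with $Z$ independent of $z$. Let $G$ be $t$ times the Gram matrix of $z,z'$, plus $(1-t)I_2$. Write $\varphi_G$ for the $\mathcal N(0,G)$ density and $\varphi$ for the standard normal density. Independence of the rows gives

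$$\mathbb E_R\,q_R(v)^2=\mathbb E_{z,z'}\prod_{i\le k}\varphi_G(v_i,v_i).$$

A one-dimensional Gaussian integral gives

$$\int\frac{\varphi_G(u,u)}{\varphi(u)}\,du=(G_{11}+G_{22}-2G_{12}-\det G)^{-1/2}=\frac1t\Big[\big(t^{-1}-\langle z,z'\rangle\big)^2-dd'\Big]^{-1/2}.$$

The bracket is positive by Step 1. Hence $1+\chi^2\le t^{-k}\,\mathbb EW$ for the smoothed observation. Let $t\uparrow1$ and use the lower semicontinuity of $\chi^2$ under weak convergence. ∎

## APPENDIX D: PROOF OF LEMMA 6

*Proof:* 1. For $v\in\mathbb R^p$, define $\mu_{h,v}$ by drawing $Y\sim\mathcal N(\tau v,(1-\tau^2)I_p)$ and then drawing $y$ from its conditional law given $Y$. We show that $v\sim\mathcal N(0,I_p)$ works with positive probability.

We use the standard fact that two standard Gaussian vectors with correlation $t$ have a density $\ell_t$, relative to an independent pair, with $\mathbb E\ell_t^2=(1-t^2)^{-p}$.

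2. Expand $\mathbb E[y^{\otimes j}\mid Y]=\sum_lF_{j,l}(Y)$ into Hermite components of degree $l$. Then $\sum_l\mathbb E\|F_{j,l}\|^2\le1$, and Mehler's formula gives

$$\int\xi^{\otimes j}\,d\mu_{h,v}=\sum_l\tau^{l-j}F_{j,l}(v).$$

Let $K_l(Y,Y')=\sum\psi(Y)\psi(Y')$, summed over the orthonormal Hermite polynomials of degree $l$. There are at most $p^l$ of them, so $\mathbb EK_l^2\le p^l$. Lemma 3(b) gives $\mathbb E\langle y,y'\rangle^{2j}\le C_jD^{-j}$. By Cauchy–Schwarz,

$$\mathbb E\|F_{j,l}\|^2=\mathbb E\big[\langle y,y'\rangle^jK_l(Y,Y')\big]\le C_{j,\alpha}\,p^{(l-j)/2}.$$

Set $M_j=F_{j,j}(v)$. Since $\tau\to0$ and $\tau^4p\to\infty$,

$$\mathbb E_v\Big\|\int\xi^{\otimes j}d\mu_{h,v}-M_j\Big\|^2\le C_{j,\alpha}\sum_{l<j}(\tau^4p)^{(l-j)/2}+\tau^2\to0 .\tag{D.15}$$

Therefore $\sum_{j,h}2^{-j}\min\{1,\|\int\xi^{\otimes j}d\mu_{h,v}-M_j\|\}$ is $o(1)$ with probability $1-o(1)$. By Markov's inequality, $\|M_j\|\le10^j$ for all $j$, except with probability at most $1/99$.

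3. We have $M_1=Gv$ with $G=\mathbb E\,yY^T$. Lemma 3(d) gives $\|G\|^2\ge(\operatorname{tr}G)^2/p\ge\alpha/\pi$. Since $\mathbb E|Gv|^4\le3\|G\|^4$, the Paley–Zygmund inequality shows that $|M_1|\ge\gamma$ with probability at least $1/12$.

4. Averaged over $v$, the two copies of $Y$ have correlation $\tau^2$. So the mean of the quantity in (b) is

$$\mathbb E\big[\ell_{\tau^2}(Y,Y')\,(1-\langle y,y'\rangle)^{-2k}\big],$$

where $(y,Y)$ and $(y',Y')$ are independent. Put $q=p/k^2$. For large $k$ we have $q\ge2$ and $2kq\le D/4$. Interpolation between $L^1$ and $L^2$ bounds the $L^{q/(q-1)}$ norm of $\ell_{\tau^2}$ by $(1-\tau^4)^{-p/q}$. By Hölder's inequality and Lemma 3(c) with $s=2kq$, the mean is at most

$$(1-h^4/k^2)^{-k^2}\,e^{16p/D}=O(1).$$

By Jensen's inequality, the mean of the integral in (c) is at most $\mathbb E\ell_\tau^2=(1-\tau^2)^{-p}=o(e^{2\tau^2p})$. Markov's inequality now gives (b) and (c) for all $h\in H$, except with probability at most $1/100$.

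As $1/12>1/99+1/100$, a suitable $v$ exists for every large $k$. ∎

## APPENDIX E: PROOF OF LEMMA 7

*Proof:* 1. Pass to a subsequence on which

$$N_j=\lim_k\max_{|\theta|=1}\mathbb E_h\langle\theta,\xi\rangle^j$$

exists for every even $j$. By Lemma 6(a), it does not depend on $h$, and $N_0=1$, $N_2\ge\gamma^2$, $N_j\le10^j$. Cauchy–Schwarz gives $N_{j+2}^2\le N_jN_{j+4}$. Thus $N_{j+2}/N_j$ is nondecreasing with a limit $b^2\in[\gamma^2,100]$, and $N_j\le b^j$.

2. Fix a large even $J$ and some $h_0\in H$. Let $x$ maximize $\mathbb E_{h_0}\langle\theta,\xi\rangle^{J+2}$ over unit $\theta$. Along a further subsequence, all moments $\mathbb E_hX^j$ converge to limits $a_j$ independent of $h$, with $a_j\le N_j\le b^j$ for even $j$. So, for every $h$, $X$ converges in law to the same variable $X_*\in[-b,b]$. Moreover,

$$N_{J+2}/N_J\le a_{J+2}/a_J\le b^2 .$$

Weight the law of $X_*$ by $X_*^J/a_J$. Under the weighted law, the nonnegative variable $b^2-X_*^2$ has mean at most $b^2-N_{J+2}/N_J$. For large $J$, the event $|X_*|>b-\eta$ therefore has weighted probability above $2/3$. Replacing $x$ by $-x$ if necessary, the portmanteau theorem gives, for large $k$,

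$$\mathbb E_h\big[X^J\,\mathbf 1\{|X-b|<\eta\}\big]\ge a_J/3\qquad(h\in H).$$

Let $d\nu_h/d\mu_h$ be proportional to $X^J\mathbf 1\{|X-b|<\eta\}$. It is bounded uniformly in $k$.

3. Let $\Lambda=\int\zeta\zeta^Td\nu_h$, viewed as an operator on $x^\perp$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For unit $\theta\perp x$, the second-order condition for a maximum along $x\cos t+\theta\sin t$ reads

$$(J+1)\,\mathbb E_{h_0}X^J\langle\theta,\xi\rangle^2\le\mathbb E_{h_0}X^{J+2}.$$

By Lemma 6(a), this holds for every $h$ up to $o(1)$, uniformly in $\theta$. Hence

$$\limsup_k\lambda_1\le\frac{3a_{J+2}}{(J+1)a_J}\le\frac{300}{J+1}.\tag{E.16}$$

4. Let $P$ project onto the top $m=\lceil\tau^2p\rceil$ eigenvectors of $\Lambda$. With $g\sim\mathcal N(0,I_p)$, Lemma 3(b) gives

$$\int e^{D|Py|^2/4}d\mu=\mathbb E_g\int e^{\sqrt{D/2}\,\langle Pg,y\rangle}d\mu\le\mathbb E_g\,e^{|Pg|^2/4}=2^{m/2}.$$

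Lemma 6(c) and the bounded density give $\mathrm{KL}(\nu_h\|\mu)\le3\tau^2p$ for large $k$. The variational inequality for relative entropy then yields

$$\sum_{i\le m}\lambda_i=\tau^{-2}\int|Py|^2d\nu_h\le\frac{4(3\tau^2p+m)}{D\tau^2}\le\frac{40}\alpha .$$

In particular $\lambda_m\le40/(\alpha m)$. Since $\operatorname{tr}\Lambda\le\tau^{-2}$,

$$\mathbb E\langle\zeta,\zeta'\rangle^2=\sum_i\lambda_i^2\le\frac{40}\alpha\Big(\lambda_1+\frac1{\tau^4p}\Big).$$

By (E.16), taking $J$ large enough proves (II.7). ∎

## APPENDIX F: PROOF OF LEMMA 10

*Proof:* 1. Choose linearly independent $b_1,\dots,b_p$ within $\eta/2$ of $r_0$. For large $M$, put

$$P(y)=\prod_{l=1}^p\big(1-e^{iM\langle b_l,y\rangle}\big).$$

This vanishes on a grid of hyperplanes whose cells have diameter $O(1/M)$. So $\{y\in B:|P(y)|\ge\eta/4\}$ is a finite disjoint union of compact pieces of diameter $O(1/M)$.

By uniform continuity and the Tietze theorem, there is a continuous $f$ within $\eta$ of $f_0$ that takes a different constant value on each piece. Choose a continuous $\psi$ from $\mathbb R$ to the closed unit disc that sends the value of each piece to $e^{iz_j}$, for some point $z$ of that piece. Then, for large $M$,

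$$\big|P(y)\big(e^{iy_j}-\psi(f(y))\big)\big|<\eta\qquad(y\in B).\tag{F.17}$$

Indeed, the left side is $O(2^p/M)$ on the pieces and at most $\eta/2$ elsewhere.

2. Write $b_S=\sum_{l\in S}b_l$, and let $\mathbf e_j$ be the $j$th basis vector. Expanding $P$, inequality (F.17) says that $e^{iy_j}$ is within $\eta$ of

$$\psi(f(y))+\sum_{S\ne\emptyset}(-1)^{|S|}\Big[\psi(f(y))\,e^{iM\langle b_S,y\rangle}-e^{i\langle Mb_S+\mathbf e_j,\,y\rangle}\Big].$$

This sum has $m$ terms of modulus at most $1$. Each is a continuous function of $f(y)$ and one product $\langle r,y\rangle$, where $r$ is $r_0$, $b_S/|S|$ or $(b_S+\mathbf e_j/M)/|S|$. For large $M$, all these vectors are within $\eta$ of $r_0$. ∎

## APPENDIX G: PROOF OF THEOREM 5

*Proof:* 1. Given $f$, apply Lemma 3 with $T=k$, $D=38k$ and $\varepsilon^2=1/(4k)$. Draw $\sigma$ uniformly, then draw $w$, both independently of $R$. Put

$$y=\varepsilon\sum_{t\le k}\sigma_tu_t+\sqrt{3/4}\,w,\qquad O=(R,Ry).$$

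For each $\sigma$, Lemmas 4 and 3(c) give

$$\mathrm{KL}\big((R,Rw)\,\|\,(R,Z)\big)\le\log\mathbb E(1-\langle w,w'\rangle)^{-k}\le4k^2/D .$$

Writing $\mathsf h$ for differential entropy, this means $\mathsf h(Rw\mid R,\sigma)\ge\mathsf h(Z)-4k^2/D$. The vector $Ry$ is standard normal, since $|y|=1$. Hence

$$I(\sigma;O)\le\mathsf h(Ry)-\mathsf h(Ry\mid R,\sigma)\le\frac k2\log\frac43+\frac{4k}{38}<\frac k4 .$$

2. By the chain rule, there are an index $t$ and values of $\sigma_1,\dots,\sigma_{t-1}$ conditional on which $I(\sigma_t;O)\le1/4$. Fix these values and set $x=u_t$. Then $x$, $f(x)$ and $f(y)$ are constant, and $\langle x,y\rangle=\varepsilon\sigma_t$. Every estimator is now a function of $O$.

Put $m=\mathbb E[\sigma_t\mid O]$. Pinsker's inequality gives $\mathbb Em^2\le2I(\sigma_t;O)\le1/2$. The Bayes risk is therefore $\varepsilon^2(1-\mathbb Em^2)\ge1/(8k)$, and the worst-case risk is at least as large. ∎

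## APPENDIX H: PROOFS OF THEOREM 8 AND COROLLARY 9

*Proof of Theorem 8:* The upper bound is Proposition 1. For the lower bound, fix $\delta>0$. It suffices to show that any sequence of summaries and estimators satisfying (II.6) has a subsequence with worst-case error at least $(1-2\delta)/k$.

1. For estimating $\theta$ from one $\mathcal N(\theta,1)$ observation, some finitely supported prior on $(0,\infty)$ has Bayes risk above $1-\delta$. To obtain one, truncate, discretize and translate a wide normal prior. The Bayes risk is continuous in the positions of the atoms. We can therefore fix a finite grid $H$, long and fine enough that $bH$ supports such a prior for every $b\in[\gamma,10]$.

Apply Lemma 7 with this $H$ and a small $\eta$.

2. Under $\nu_h$, put $z=y-\tau bx$. Since $b/2<X<3b/2$,

$$1-|z|^2=\tau^2b(2X-b)\in[0,200\tau^2],\qquad \langle z,z'\rangle=\tau^2Q,$$

where

$$Q=(X-b)(X'-b)+\langle\zeta,\zeta'\rangle=\langle\xi,\xi'\rangle-b(X+X')+b^2 .$$

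The first expression and (II.7) give $\limsup\mathbb E|Q|\le2\eta$.

For every even $j$, Lemma 6(a) gives $\mathbb E_h\langle\xi,\xi'\rangle^j=\|\mathbb E_h\xi^{\otimes j}\|^2\le100^j+o(1)$. Hence $|\langle\xi,\xi'\rangle|\le101$ with probability tending to one under $\mu_h$, and so also under $\nu_h$. The second expression then shows that $|Q|\le301$ with probability tending to one.

On that event, the variable in (II.4) satisfies

$$W=\big[(1-\tau^2Q)^2-O(\tau^4)\big]^{-k/2}=e^{h^2Q}+o(1)$$

uniformly. Also $W\le(1-\langle y,y'\rangle)^{-k}$, which is bounded in $L^2$ by Lemma 6(b) and the bounded density. The complementary event thus contributes $o(1)$, and

$$\limsup_k\mathbb EW\le1+C_H\,\eta ,$$

where $C_H$ depends only on $H$.

3. By Lemma 4, for large $k$ the law of $(R,Ry)$ under $\nu_h$ is within $O_H(\sqrt\eta)$ in total variation of the law of

$$\big(R,\ \theta\,Rx/\sqrt k+Z\big),\qquad\theta=bh .\tag{H.18}$$

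Given $R$, this is equivalent to one $\mathcal N(\theta,k/|Rx|^2)$ observation, and $|Rx|^2/k\to1$ in probability. For large $k$, the prior of Step 1 therefore has Bayes risk above $1-\delta$ in (H.18).

4. The vector $x$ and the values $f(x),f(y)$ are the same for all $h$, and $\sqrt k\langle x,y\rangle=hX$ is within $h\eta$ of $\theta$. Clip $\sqrt k\,\hat a$ to $[0,20\max H]$. This does not increase its error, and it makes the loss bounded. Step 3 then gives

$$k\,\mathbb E(\hat a-\langle x,y\rangle)^2\ge1-\delta-O_H(\sqrt\eta),$$

where $h$ is drawn from the prior and $y$ from $\nu_h$. Taking $\eta$ small finishes the proof. ∎

*Proof of Corollary 9:* The ellipsoid contains the ball of radius $\rho_m$ in its first $m$ coordinates. For vectors in that ball, the other columns of $R$ are independent noise, and averaging over them does not increase the error. By scaling,

$$V_{n,k}(\mathcal E)\ge\rho_m^4\,V_{n,k}(B_m),$$

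where $B_m$ is the unit ball of $\mathbb R^m$. For (II.9), take $m=n+40k$ in Theorem 5. For (II.10), take $m=\lceil n/(1-\alpha)\rceil$ with $\alpha<1/2$ in Theorem 8, and then let $\alpha\downarrow0$. The upper bounds are Proposition 1. ∎

## APPENDIX I: PROOF OF THEOREM 11

*Proof:* 1. Fix a small $\delta>0$ and a large integer $L$. Round $g$ to a finitely valued vector $\bar g$ with $\mathbb E|\bar g-g|^2\le\delta^2$. Make each value of $\bar g$ the vector at the root of a complete $m$-ary tree of depth $Lp$. Assign a coordinate $j(t)$ to each depth $t=0,\dots,Lp-1$, using each coordinate $L$ times.

2. Start with $f=0$ and process the internal vertices one at a time, parents before children. At the $s$th vertex $v$, of depth $t$, apply Lemma 10 to the current function, the vector $r_v$, the coordinate $j(t)$ and a tolerance $\eta_s$. Call the new function $f_v$. Each child $u$ of $v$ receives a vector $r_u$ and a function $g_u$.

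By uniform continuity, there is $\kappa_s>0$ such that changing $f_v$ and $r_u$ by at most $\kappa_s$ changes $g_u(f_v(y),\langle r_u,y\rangle)$ by at most $\delta/m$, for every child $u$ and every $y\in B$. Choose the tolerances recursively as

$$\eta_s=2^{-s}\min\{\delta,\kappa_1,\dots,\kappa_{s-1}\}.$$

All changes after stage $s$ then total at most $\kappa_s/2$.

Let $f$ be the final function. Give the leaves distinct vectors $r_u^*$, each within $\frac12\min\{\delta,\kappa_1,\kappa_2,\dots\}$ of $r_u$.

3. Start at the root $v_0$ given by $\bar g$ and follow a uniformly random path $v_0,\dots,v_{Lp}$. Put $r=r^*_{v_{Lp}}$. Then $|r-\bar g|\le2\delta$, so $\mathbb E|r-g|^2\le9\delta^2$.

The vector $r$ determines the path, so the decoder can compute

$$Z_t=m\,g_{v_{t+1}}\big(f(y),\langle r,y\rangle\big).$$

By Step 2, this is within $\delta$ of

$$Z_t^\circ=m\,g_{v_{t+1}}\big(f_{v_t}(y),\langle r_{v_{t+1}},y\rangle\big).$$

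For fixed $y$, the variable $Z_t^\circ$ is determined by $v_0,\dots,v_{t+1}$ and has modulus at most $m$. By (III.11), its conditional mean given $v_0,\dots,v_t$ is within $\delta$ of $e^{iy_{j(t)}}$.

4. Let $\bar Z_j$ be the average of $Z_t$ over the $L$ depths with $j(t)=j$. Martingale differences are orthogonal, so

$$\big(\mathbb E|\bar Z_j-e^{iy_j}|^2\big)^{1/2}\le m/\sqrt L+2\delta .$$

Let $\hat y_j$ be the least minimizer of $|e^{iu}-\bar Z_j|$ over $u\in[-1,1]$. Then $|\hat y_j-y_j|\le\pi|\bar Z_j-e^{iy_j}|$. Let $\Phi$ be the projection of $\hat y$ onto $B$. For every $y\in B$,

$$\mathbb E|\Phi-y|^2\le\pi^2p\,\big(m/\sqrt L+2\delta\big)^2 .$$

Taking $L$ large and $\delta$ small proves both claims. ∎
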